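\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\tM}{\tilde{M}}
\newcommand{\tm}{\tilde{m}}

\begin{document}
\title{Trading Prior Weight for Dispersion in Dirichlet Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arm of a Dirichlet bandit is specified by a prior weight and a prior mean distribution.  Yu (2011) showed that the value of the bandit falls when the weight is raised and rises when the distribution is spread out.  We determine the rate of exchange between these two effects for small and for large changes of weight.  Let $C(r)$ be the least factor such that dilating the distribution about its mean makes up for multiplying the weight by $r>1$, in every two-armed Dirichlet bandit with finite means, finite horizon and nonnegative discounts.  We prove that (i) $C(r)\leq r^2$, and no smaller exponent works as $r\downarrow 1$; (ii) $C(r)=r\log r+O(r\log\log r)$ as $r\to\infty$.  A linear factor, which suffices at horizon two, therefore fails in general.  The lower bounds already hold for one-armed bandits with two-valued payoffs and uniform discounting.  The upper bounds come from sequential simulations of one P\'olya urn by another.  They limit how fast the break-even value can fall: under regular discounting with a positive first term, its excess over the mean, known to decrease in the weight $M$, increases in $M$ once multiplied by $M(M+1)$.

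{\bf Keywords:} break-even value; coupling; Dirichlet bandits; gamma process; P\'olya urn.

{\bf MSC 2020:} Primary 62L05, 62C10; Secondary 60E15, 60G57.
\end{abstract}

\section{Introduction}
A Bayesian decision maker values an arm partly for what can be learned from it.  This depends both on how variable its observations are and on how strongly the prior resists them.  The Dirichlet bandit of Clayton and Berry (1985) and Chattopadhyay (1994) has a separate parameter for each feature.  Arm $i=1,2$ yields independent draws from an unknown distribution $P_i$, and $P_1,P_2$ are independent Dirichlet processes, $P_i\sim{\rm DP}(\alpha_i)$ (Ferguson 1973).  Here $\alpha_i$ is a finite nonzero measure on $\mathbf{R}$, always assumed to have a finite first moment.  One arm is pulled at each of $n$ stages, and the observation at stage $j$ is paid with weight $a_j\geq 0$.  With $A_n=(a_1,\ldots,a_n)$, the {\it value} $W(\alpha_1,\alpha_2;A_n)$ is the largest expected total payoff over all strategies.  We write $\alpha_1=MF$, where $M>0$ is the prior weight and the probability distribution $F$, with mean $\mu$, is the prior mean distribution.  ``Increasing'' and ``decreasing'' are meant in the weak sense.

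Yu (2011, Theorems 1 and 2; see also Yu 2017) proved that $W(MF,\alpha_2;A_n)$ increases when $F$ increases in the increasing convex order, and decreases in $M$.  The second result extends work of Gittins and Wang (1992) on Bernoulli arms.  Letac and Piccioni (2018) proved a nonsequential counterpart: the mean of a ${\rm DP}(MF)$ distribution decreases with $M$ in the convex order.  These results give the direction of the change but not its size.  For normal arms with geometric discounting, Yao (2006) showed that the excess of the Gittins index over the mean falls at least as fast as $M^{-1/2}$, and noted numerical evidence that it falls no faster than $M^{-1}$.  We know of no earlier inequality for Dirichlet bandits that reverses Yu's monotonicity in $M$.

Yu's first theorem supplies a scale on which to measure the second.  For $c>0$ let $F^{(c)}$ be the distribution of $\mu+c(X-\mu)$, where $X\sim F$.  It increases with $c$ in the convex order, so dilation raises the value.  Given $0<M<\tM$, call $c$ {\it sufficient} if
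\begin{equation}
\label{suff}
W(MF,\alpha_2;A_n)\leq W(\tM F^{(c)},\alpha_2;A_n)\quad\mbox{for all } F,\ \alpha_2,\ n \mbox{ and } A_n .
\end{equation}
Let $c(M,\tM)$ be the infimum of the sufficient factors; every larger number is sufficient.  Throughout we put
$$r=\frac{\tM}{M},\qquad t=\frac{\tM+1}{M+1},\qquad C(r)=\sup_{M>0}c(M,rM).$$

There are two reasons to expect $C(r)=r$.  When $n=2$, arm 1 enters only through its posterior mean after one pull, $\mu+(X-\mu)/(M+1)$, so the factor $t\leq r$ gives equality in (\ref{suff}).  At the other extreme, complete knowledge of an arm is also matched by a linear factor.  Indeed, $\tilde{P}\sim{\rm DP}(\tM F)$ can be written as
\begin{equation}
\label{split}
\tilde{P}=VP'+(1-V)P'',
\end{equation}
where $V\sim{\rm Beta}(M,\tM-M)$, $P'\sim{\rm DP}(MF)$ and $P''\sim{\rm DP}((\tM-M)F)$ are independent.  Conditioning on $P'$ shows that the centered mean of $P'$ is smaller in the convex order than $r$ times that of $\tilde{P}$.

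Our main results show that this expectation is wrong, and identify the correct rates:
$$C(r)=r^{2-o(1)}\quad (r\downarrow 1),\qquad C(r)=r\log r+O(r\log\log r)\quad (r\to\infty).$$
The first is Theorem~\ref{thm1}, which also gives $C(r)\leq r^2$ for every $r>1$.  It determines exactly which powers of $M$, used as dilations, reverse Yu's monotonicity (Corollary~\ref{coro1}), and it bounds the decay of the break-even value (Corollary~\ref{coro2}).  The second is part of Theorem~\ref{thm2}, which estimates $c(M,\tM)$ for large $t$, uniformly in $M$.

For the upper bounds we let a player who holds the arm of weight $\tM$ manufacture the observations of an arm of weight $M$.  Comparison by randomization goes back to Blackwell (1953), and Yao (2006, Lemma 1) uses it to imitate a normal arm with noisier observations.  Here the arm to be imitated is the one that is learned {\it faster}, and only $k$ real observations are available when the $k$th imitation is due.

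We use the following conventions.  A {\it P\'olya$(\alpha)$ sequence} is one in which $X_{k+1}$, given $X_1,\ldots,X_k$, has distribution proportional to $\alpha+\sum_{i\leq k}\delta_{X_i}$.  It is exchangeable, and it is the sequence of observations from a ${\rm DP}(\alpha)$ arm (Blackwell and MacQueen 1973).  A common shift of both arms does not affect (\ref{suff}), so all proofs take $\mu=0$.  The posterior mean after $k$ terms of a P\'olya$(MF)$ sequence is then the martingale
$$m_k=\frac{X_1+\cdots+X_k}{M+k}.$$
We write $\mathbf{X}=(X_1,\ldots,X_n)$, $x_+=\max\{x,0\}$ and $(x)_k=x(x+1)\cdots(x+k-1)$, with $(x)_0=1$.

\section{Reverse monotonicity}
Theorem~\ref{thm1} shows that a quadratic dilation always offsets an increase in prior weight, and that the exponent cannot be lowered.

\begin{theorem}
\label{thm1}
For $0<M<\tM$ the factor $\tM(\tM+1)/(M(M+1))$ is sufficient.  Conversely, for every $r>1$ and every integer $k\geq 1$,
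\begin{equation}
\label{local}
\liminf_{M\to\infty}c(M,rM)\geq\frac{kr}{k-1+r^{1-k}}.
\end{equation}
Consequently $C(r)\leq r^2$, and $\log C(r)/\log r\to 2$ as $r\downarrow 1$.
\end{theorem}

The example behind (\ref{local}) has horizon $k+1$.  Taking $k=2$ gives $2r^2/(r+1)>r$, so the linear factor fails already at horizon three.

\begin{corollary}
\label{coro1}
Let $b\in\mathbf{R}$.  The function $M\mapsto W(MF^{(M^b)},\alpha_2;A_n)$ is decreasing for all $F,\alpha_2,n,A_n$ if and only if $b\leq 0$.  It is increasing for all $F,\alpha_2,n,A_n$ if and only if $b\geq 2$.
\end{corollary}

Suppose next that arm 2 pays a constant $\lambda$, that $a_1>0$, and that $A_n$ is regular, which means that its tail sums form a log-concave sequence.  Then arm 1 is optimal initially exactly when $\lambda$ is at most a break-even value $\Lambda(\alpha_1;A_n)$.  This value is the least $\lambda$ with $W(\alpha_1,\delta_\lambda;A_n)\leq\lambda\sum_j a_j$ (Berry and Fristedt 1979; Yu 2011, Lemma 2).  Dilating $F$ by $c$ multiplies $\Lambda-\mu$ by $c$.  Hence (\ref{suff}) and Theorem~\ref{thm1} give the following complement to the monotonicity of $\Lambda$ conjectured by Clayton and Berry (1985) and proved by Yu (2011).

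\begin{corollary}
\label{coro2}
Let $A_n$ be regular with $a_1>0$.  For $0<M<\tM$,
$$\Lambda(MF;A_n)-\mu\leq c(M,\tM)\,\bigl(\Lambda(\tM F;A_n)-\mu\bigr).$$
In particular $M(M+1)(\Lambda(MF;A_n)-\mu)$ increases in $M$.
\end{corollary}

We need three lemmas, of which the first two are used again in Section 3.  A {\it scheme} is an increasing sequence of random histories $H_0,\ldots,H_n$, with values in standard Borel spaces.  The history $H_k$ records outputs $X_1,\ldots,X_k$, a count $K_k$, inputs $Y_1,\ldots,Y_{K_k}$, and possibly other variables.  We require $K_0=0$ and $K_{k+1}-K_k\in\{0,1\}$.  We also require that, given $H_k$ and the event $K_{k+1}=K_k+1$, the new input has distribution
\begin{equation}
\label{rule}
\frac{\tM F+\sum_{i\leq K_k}\delta_{Y_i}}{\tM+K_k}.
\end{equation}
The mean of (\ref{rule}), $\tm_k=\sum_{i\leq K_k}Y_i/(\tM+K_k)$, is then a martingale with respect to $(H_k)$.

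\begin{lemma}
\label{lem1}
Suppose that for every $n$ and every $F$ with mean zero there is a scheme in which $\mathbf{X}$ is P\'olya$(MF)$ and $c\,E[\tm_n|\mathbf{X}]=m_n$.  Then $c$ is sufficient.
\end{lemma}
\begin{proof}
Let $Y_1^*,Y_2^*,\ldots$ be P\'olya$(\tM F)$, so that $cY_1^*,cY_2^*,\ldots$ are the observations from the arm $\tM F^{(c)}$.  We run the scheme on this sequence with independent randomization.  First draw $H_0$.  At step $k+1$, draw $K_{k+1}$ from its conditional distribution given $H_k$.  If an input is required, take the first unused $Y_i^*$.  Then draw the rest of $H_{k+1}$ from its conditional distribution.  By induction, given $H_k$ the unused terms form a P\'olya$(\tM F+\sum_{i\leq K_k}\delta_{Y_i})$ sequence, so by (\ref{rule}) the histories have the correct law.  Since $K_k\leq k$, the history $H_k$ is available after $k$ pulls of arm 1, and $E[Y^*_{k+1}|H_k]=\tm_k$ by exchangeability.  As $\tm_k$ and $m_k$ are martingales, for $k<n$ we get
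\begin{equation}
\label{match}
E[cY^*_{k+1}|X_1,\ldots,X_k]=E[c\,\tm_n|X_1,\ldots,X_k]=m_k=E[X_{k+1}|X_1,\ldots,X_k].
\end{equation}
Now follow an optimal strategy for $(MF,\alpha_2;A_n)$, reporting $X_k$ to it as the $k$th observation from arm 1.  Whether pull $k+1$ of arm 1 occurs at a given stage is determined by $X_1,\ldots,X_k$ and the independent sequence of arm 2.  By (\ref{match}) the expected payoff is therefore $W(MF,\alpha_2;A_n)$.  A randomized strategy cannot earn more than the value, and (\ref{suff}) follows.
\end{proof}

Lemma~\ref{lem2} is the source of all our lower bounds.

\begin{lemma}
\label{lem2}
Let $F$ have mean zero, let $\lambda\geq 0$ and $A_n=(1,\ldots,1)$.  For $0\leq k<n$,
$$(n-k)E(-m_k-\lambda)_+\leq W(MF,\delta_{-\lambda};A_n)\leq\sum_{j=0}^{n-1}E(-m_j-\lambda)_+.$$
\end{lemma}
\begin{proof}
The left side is earned by pulling arm 1 exactly $k$ times and then committing to the arm with the larger posterior mean.  For any strategy, the number $\tau$ of pulls of arm 1 in the first $j$ stages is a stopping time for $(X_i)$, bounded by $j$.  The expected payoff at stage $j+1$ is at most $E\max\{m_\tau,-\lambda\}=E(-m_\tau-\lambda)_+\leq E(-m_j-\lambda)_+$, by optional stopping.
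\end{proof}

We apply this to an arm with rare losses, $F=(1-p)\delta_p+p\,\delta_{p-1}$ with $p$ small.  Let $S_j$ and $\tilde{S}_j$ count the losses in $j$ pulls under the weights $M$ and $\tM$.  Thus $S_j$ is binomial$(j,\Theta)$ given $\Theta\sim{\rm Beta}(Mp,M(1-p))$, and similarly for $\tilde{S}_j$.  By Lemma~\ref{lem2}, every sufficient $c$ satisfies
\begin{equation}
\label{test}
(n-k)\,E\left(\frac{S_k-kp}{M+k}-\lambda\right)_+\leq\sum_{j=0}^{n-1}E\left(\frac{c(\tilde{S}_j-jp)}{\tM+j}-\lambda\right)_+
\end{equation}
for all $0<p<1$, $\lambda\geq 0$ and $0\leq k<n$.

The third lemma stretches a short P\'olya sequence into a longer one.  A {\it path} is a sequence $\ell=(\ell_0,\ldots,\ell_n)$ with $\ell_0=0$ and increments in $\{0,1\}$.  Its weight is
$$\omega(\ell)=\prod_{k:\ \ell_{k+1}=\ell_k}(M+k+\ell_k).$$
Take a P\'olya$(MF)$ sequence $U_1,U_2,\ldots$ and an independent random path.  If $\ell_{k+1}>\ell_k$, put $X_{k+1}=U_{\ell_{k+1}}$.  Otherwise draw $X_{k+1}$ from
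\begin{equation}
\label{fill}
\frac{MF+\sum_{i\leq k}\delta_{X_i}+\sum_{i\leq\ell_k}\delta_{U_i}}{M+k+\ell_k}.
\end{equation}
Let $\bar{U}=\sum_{i\leq\ell_n}U_i/(M+\ell_n)$.

\begin{lemma}
\label{lem3}
If each path $\ell$ has probability $\omega(\ell)h(\ell_n)$ for some function $h$, then $\mathbf{X}$ is P\'olya$(MF)$ and $E[\bar{U}|\mathbf{X}]=\Pr(\ell_1=1)\,m_n$.
\end{lemma}
\begin{proof}
Fix $L\in\{0,\ldots,n\}$ and let $(U_1,\ldots,U_L,X_1,\ldots,X_n)$ be a single P\'olya$(MF)$ sequence.  Regard the $U_i$ as $L$ old balls in the urn, and let $\ell_k$ count the distinct old balls among the $k$ draws that produce $X_1,\ldots,X_k$.  The path rises at step $k+1$ with probability $(L-\ell_k)/(M+L+k)$, whatever the values are.  Otherwise $X_{k+1}$ has distribution (\ref{fill}).  By exchangeability we may number the old balls in the order in which they are first drawn.  This is then the construction above, with
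$$h(l)=h_L(l)\equiv\frac{L(L-1)\cdots(L-l+1)}{(M+L)_n}.$$
Exchangeability also shows that $\mathbf{X}$ is P\'olya$(MF)$ and $E[\sum_{i\leq L}U_i|\mathbf{X}]=Lm_n$.  Given $\ell$, $\mathbf{X}$ and $U_1,\ldots,U_{\ell_n}$, each undrawn old ball has mean $\bar{U}$, so $\sum_{i\leq L}U_i$ has mean $(M+L)\bar{U}$.  Hence $E[\bar{U}|\mathbf{X}]=Lm_n/(M+L)=\Pr(\ell_1=1)m_n$, and the lemma holds for $h_L$.

Let $E_0$ denote expectation under the P\'olya$(MF)$ law.  The two assertions say that, for bounded measurable $g$,
\begin{align*}
&\sum_\ell\omega(\ell)h(\ell_n)\bigl\{E[g(\mathbf{X})|\ell]-E_0[g(\mathbf{X})]\bigr\}=0,\\
&\sum_\ell\omega(\ell)h(\ell_n)\bigl\{E[g(\mathbf{X})\bar{U}|\ell]-\ell_1E_0[g(\mathbf{X})m_n]\bigr\}=0.
\end{align*}
Both equations are linear in $h$.  Since $h_L(L)>0$ and $h_L(l)=0$ for $l>L$, the functions $h_0,\ldots,h_n$ span all functions on $\{0,\ldots,n\}$.
\end{proof}

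Pairs of urns that share $L$ observations are studied by Griffiths and Span\`o (2010, 2013), who represent the Poisson kernel of the Jacobi polynomials as a mixture of such pairs.  The next proof is modeled on that kernel.  The additional difficulty is that its parameter, the variable $V$ in (\ref{split}), is unknown to the player and is seen only through one coin toss per pull.  The passage from the identity (\ref{psi}) to a sequential rule uses an idea of Diaconis and Fill (1990).

\begin{proof}[Proof of Theorem~\ref{thm1}]
(i) {\it An identity.}  For integers $l,d,f\geq 0$ define
$$\psi(l,d,f)=\frac{(f)_{2d}}{d!\,(M+2l)_{f+2d}},$$
and set $\psi=0$ if $d<0$ or $f<0$.  We claim that, for $d,f\geq 0$ with $d+f\geq 1$,
\begin{equation}
\label{psi}
\psi(l,d,f-1)+\psi(l,d-1,f)=\psi(l+1,d-1,f)+(M+2l+d+f-1)\psi(l,d,f).
\end{equation}
Put $\theta=M+2l$.  If $d=0$, both sides equal $1/(\theta)_{f-1}$.  If $f=0$, both equal $1_{\{d=1\}}$.  Otherwise put $j=f+2d-2$ and multiply by $d!\,(\theta)_{j+2}/(f)_{2d-2}$.  The claim becomes
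$$(\theta+j+1)\{(f-1)j+d(\theta+j)\}=d\,\theta(\theta+1)+(\theta+d+f-1)\,j(j+1),$$
which follows on expanding and using $(f-1+d)+d=j+1$.

(ii) {\it The scheme.}  Generate the inputs from (\ref{split}).  Let $I_1,I_2,\ldots$ be Bernoulli$(V)$ variables and let $U_1,U_2,\ldots$ be draws from $P'$, all independent given $(V,P',P'')$.  If $I_k=1$, then $Y_k$ is the next term of $(U_i)$; otherwise it is a new draw from $P''$.  Put $K_k=k$ and $\sigma_k=I_1+\cdots+I_k$.

Build a path as follows.  At step $k+1$ put $l=\ell_k$, $d=\sigma_{k+1}-l$ and $f=k+1-\sigma_{k+1}$.  Let the path rise or stay level with probabilities proportional to the first and second terms on the right of (\ref{psi}).  It cannot rise when $d=0$, so $\ell_k\leq\sigma_k$ always.  Since $M+2l+d+f-1=M+k+l$, induction and (\ref{psi}) give
\begin{equation}
\label{pathlaw}
\Pr(\ell_0,\ldots,\ell_k,\ \sigma_k=\sigma\,|V)=\omega(\ell_0,\ldots,\ell_k)\,\psi(\ell_k,\sigma-\ell_k,k-\sigma)\,V^\sigma(1-V)^{k-\sigma}.
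\end{equation}
The same induction shows that the left side of (\ref{psi}) is positive at every state reached, so the rule is well defined.  Produce $\mathbf{X}$ from this path and $(U_i)$ as in Lemma~\ref{lem3}, and let $H_k=(I_i,Y_i,\ell_i,X_i)_{i\leq k}$.

Because $\ell_k\leq\sigma_k$, the history $H_k$ depends only on $(I_i,Y_i)_{i\leq k}$ and independent randomization.  Given $H_k$, we have $I_{k+1}=1$ with probability $(M+\sigma_k)/(\tM+k)$, and mixing the predictive distributions of $P'$ and $P''$ gives (\ref{rule}).  So this is a scheme.

Given $V$, the path is independent of $(U_i)$.  It satisfies the hypothesis of Lemma~\ref{lem3}, by summing (\ref{pathlaw}) over $\sigma$, and $\ell_1=I_1$.  Hence $\mathbf{X}$ is P\'olya$(MF)$ and independent of $V$, and $E[\bar{U}|V,\mathbf{X}]=Vm_n$.  Let $Z'$ and $Z''$ be the means of $P'$ and $P''$.  The conditional expectation of $Z'$ given $V,\ell,\mathbf{X},U_1,\ldots,U_{\ell_n}$ is $\bar{U}$, while $Z''$ has mean zero and is independent of $(V,\mathbf{X})$.  Therefore
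$$E[\tm_n|\mathbf{X}]=E[VZ'+(1-V)Z''|\mathbf{X}]=E(V^2)\,m_n=\frac{M(M+1)}{\tM(\tM+1)}\,m_n.$$
Lemma~\ref{lem1} proves the first assertion.  The factor equals $rt$, so $C(r)\leq r^2$.

(iii) {\it The lower bound.}  In (\ref{test}) take $n=k+1$ and $\lambda=c(k-1)/(\tM+k-1)$.  On the right only $j=k$ and the event $\tilde{S}_k=k$ contribute.  On the left keep only the event $S_k=k$, whose probability is $(Mp)_k/(M)_k\sim p\,(k-1)!/(M+1)_{k-1}$ as $p\to 0$.  Dividing by $p$ and letting $p\to 0$, we get
$$\frac{1}{(M+1)_{k-1}}\left(\frac{k}{M+k}-\frac{c(k-1)}{\tM+k-1}\right)\leq\frac{c}{(\tM+1)_{k-1}}\left(\frac{k}{\tM+k}-\frac{k-1}{\tM+k-1}\right).$$
By continuity this holds for $c=c(M,rM)\leq r^2$.  Multiplying by $M^k$ and letting $M\to\infty$ gives $k-(k-1)c/r\leq c/r^k+o(1)$, which is (\ref{local}).  At $r=1$ the right side of (\ref{local}) equals $1$ and has derivative $2-1/k$.  Since $k$ is arbitrary, $\log C(r)/\log r\to 2$.
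\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro1}]
The function is always increasing exactly when $r^b$ is sufficient for all $M<\tM$.  By Theorem~\ref{thm1} this means $b\geq 2$.  For $b\leq 0$ it is decreasing by the two theorems of Yu (2011).  For $b>0$ take $F=(\delta_{-1}+\delta_1)/2$, $\alpha_2=\delta_{-1}$ and uniform discounting.  By Lemma~\ref{lem2} the value is zero at $M=1$, and it is positive at $M=2$ as soon as $2^b(n-1)/(n+1)>1$.
\end{proof}

{\bf Remark 1.}  The proof of Lemma~\ref{lem1} uses nothing about arm 2 except integrability and independence from arm 1.  All upper bounds in this paper therefore hold against any finite collection of other arms with these two properties, whether or not they have Dirichlet priors.

\section{Large weight ratios}
For a large increase in weight the quadratic factor is far too generous, but a linear one still does not suffice in general.

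\begin{theorem}
\label{thm2}
There are absolute constants $B$ and $t_0$ such that, whenever $M>0$ and $t=(\tM+1)/(M+1)\geq t_0$,
\begin{equation}
\label{global}
(1-\eta)(\tM+1)\bigl(1-t^{-1/M}\bigr)\leq c(M,\tM)\leq\min\bigl\{\tM+1,\ (1+\eta)\,t\log t\bigr\},
\end{equation}
where $\eta=B\log\log t/\log t$.  Moreover $C(r)=r\log r+O(r\log\log r)$ as $r\to\infty$.
\end{theorem}

Comparing $1-e^{-y}$ with $\min\{1,y\}$ at $y=(\log t)/M$ gives the following.

\begin{corollary}
\label{coro3}
Let $t\to\infty$.  If $M/\log t\to\infty$, then $c(M,\tM)\sim t\log t$.  If $M/\log t\to 0$, then $c(M,\tM)\sim\tM+1$.  In all cases the two sides of (\ref{global}) differ by a factor of at most $e/(e-1)+o(1)$.
\end{corollary}

The logarithm has a simple explanation for the arm with rare losses.  After one loss, the loss probability of an arm of large weight $M$ is roughly exponential with mean $1/M$.  It exceeds $(\log t)/M$ with probability about $1/t$, and this is noticed within $O(M)$ pulls.  In the same time the arm of weight $\tM$ shows a second loss only with probability of order $1/t$.  To compete, it must move its posterior mean by about $(\log t)/M$ on the first loss alone.

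Most of the work lies in showing that no other bandit is substantially worse.

\begin{proposition}
\label{prop1}
Let $0<M<\tM$ and $r=\tM/M$.  If $w\geq 4$ and $e^w-1\geq rw^2$, then $1+re^{1/r}(w+4)$ is sufficient.
\end{proposition}

The proof places both urns in continuous time, in the tradition of Athreya and Karlin (1968) and Tavar\'e (1987).  It uses two standard facts.  First, if $(x_j,\xi_j)$ is a Poisson process with intensity $Mx^{-1}e^{-x}dx\,F(d\xi)$, then $\Gamma=\sum_j x_j$ is Gamma$(M,1)$ and is independent of the normalized points $(x_j/\Gamma,\xi_j)$, and $\sum_j(x_j/\Gamma)\delta_{\xi_j}\sim{\rm DP}(MF)$ (Ferguson 1973; Kingman 1993).  Second, in a marked point process, the distribution of the next mark given the past and the time of the next point is the normalized intensity kernel (Br\'emaud 1981, Chapter VIII).

The idea is to attach to an atom of size $x$ a number of inputs with mean exactly $x/(w+4)$, by cutting atoms into pieces, most of the interior ones having size $w$.  Atoms larger than $w$ are exponentially rare, so the few ties that occur among the inputs are enough.

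\begin{proof}[Proof of Proposition~\ref{prop1}]
(i) {\it Notation.}  Put $\gamma=w+4$, $\epsilon=2/w$ and $\kappa=1/(r\gamma)$.  Since $w\geq 4$ we have $w/\gamma\leq 1-\epsilon$.  Let $u$ be the distribution on $(0,w]$ with survival function $z(x)=e^{-\kappa x}1_{\{x<w\}}$.  The Laplace transforms of $z$ and $u$ are
$$\hat{z}(s)=\frac{1-e^{-(\kappa+s)w}}{\kappa+s},\qquad q(s)=1-s\hat{z}(s).$$
From $\hat{z}^2/(1-q)=\hat{z}/s$ and $\hat{z}^2/(1-q)^2=1/s^2$ we obtain, for almost all $x>0$,
\begin{equation}
\label{renew}
\sum_{i\geq 1}z*z*u^{*(i-1)}(x)=\int_0^x z\leq w,\qquad\sum_{i\geq 1}i\,z*z*u^{*(i-1)}(x)=x.
\end{equation}
For $s\geq 1$ define
$$\beta(s)=\frac{-q'(s)}{1-q(s)}=\frac{\kappa}{s(\kappa+s)}+\frac{w}{e^{(\kappa+s)w}-1},\qquad\nu(s)=\frac{M\hat{z}(s)}{\gamma s}.$$
Then
\begin{equation}
\label{rates}
\nu(s)\leq\tM\beta(s),\qquad s^2\beta(s)\leq\kappa+\frac{w}{e^w-1}\leq\frac{\epsilon}{r}.
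\end{equation}
The first inequality uses $M/\gamma=\tM\kappa$.  The second uses that $y^2/(e^y-1)$ decreases for $y\geq 2$, and the third uses the hypothesis on $w$.

(ii) {\it The outputs.}  Take three independent Poisson processes of {\it clusters}.  Each cluster has a size $x>0$ and an independent value drawn from $F$.
\begin{itemize}
\item A {\it linked} cluster has $i\geq 1$ pieces of sizes $x_1,\ldots,x_i$, with $x=x_1+\cdots+x_i$.  The intensity is
\begin{equation}
\label{linked}
\frac{M}{\gamma}\,x^{-1}e^{-x}\,(z*z)(x_1)\,dx_1\,u(dx_2)\cdots u(dx_i).
\end{equation}
\item {\it Carrier} clusters have intensity $\epsilon Mx^{-1}e^{-x}dx$.
\item {\it Idle} clusters have intensity $(1-\epsilon-\gamma^{-1}\int_0^x z)Mx^{-1}e^{-x}dx$, which is nonnegative.
\end{itemize}
Only linked clusters have pieces.  By (\ref{renew}), the sizes of all clusters together have intensity $Mx^{-1}e^{-x}dx$, and a cluster of size $x$ and unspecified kind has $x/\gamma$ pieces on average.

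Time runs over $[1,\infty)$.  A cluster of size $x$ is {\it hit} at the points of a Poisson process of rate $x$.  Let $T_1<T_2<\cdots$ be the times of all hits, and let $X_k$ be the value of the cluster hit at $T_k$.  By the first fact above, $\mathbf{X}$ is P\'olya$(MF)$ and is independent of $(T_k)$.  Writing $(x_j,\xi_j)$ for the sizes and values of all clusters, we also have
\begin{equation}
\label{gamma}
E\Bigl[\sum_j x_j\Bigm|\mathbf{X}\Bigr]=M,\qquad E\Bigl[\sum_j x_j\xi_j\Bigm|\mathbf{X}\Bigr]=Mm_n.
\end{equation}

(iii) {\it The inputs.}  Assign the first hit of a linked cluster to its first piece, and each later hit independently to a piece chosen in proportion to size.  Call a hit a {\it discovery} if its piece has not been hit before.  Every discovery records an input equal to the value of the cluster.

We compute the rate of discoveries when the sizes are unobserved.  The first hit occurs at $s_1$ with density $xe^{-x(s_1-1)}$.  Piece $j\geq 2$ is then discovered at $s_j>s_1$ with density $x_je^{-x_j(s_j-s_1)}$, independently of the others.  Multiplying by (\ref{linked}) gives
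\begin{equation}
\label{factor}
\frac{M}{\gamma}\,e^{-s_1x_1}(z*z)(x_1)\,dx_1\prod_{j=2}^i x_je^{-s_jx_j}u(dx_j).
\end{equation}
Integrate out the sizes, order the times, and sum over the number $v$ of discoveries after time $s$, using $\sum_{v\geq 0}q^v(i-1+v)!/v!=(i-1)!/(1-q)^i$.  The clusters whose discoveries up to time $s$ are exactly $s_1<\cdots<s_i$ then have intensity
$$\frac{M}{\gamma}\,\hat{z}(s_1)^2\,\frac{(i-1)!}{(1-q(s))^i}\prod_{j=2}^i\bigl(-q'(s_j)\bigr).$$
Setting $i=1$ and $s=s_1$ shows that first hits of linked clusters form a Poisson process of rate $\nu(s)$.  The ratio of the expressions for $i+1$ and $i$, with $s_{i+1}=s$, shows that a cluster with $i$ discoveries makes another at rate $i\beta(s)$.  Observing the other hits does not alter this rate.  Indeed, by (\ref{factor}), given the discovery times the piece sizes are independent, and the distribution of each depends only on its own discovery time and on whether it is the first piece.

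These inputs contain too few new values to obey (\ref{rule}), so we add {\it extra} inputs at some carrier hits.  The total carrier size is Gamma$(\epsilon M,1)$, so after $i-1$ carrier hits the next occurs at rate $(\epsilon M+i-1)/s$.  Suppose it occurs at time $s$, and that there are $J\leq i-1$ earlier extra inputs $y_1,\ldots,y_J$.  With probability
\begin{equation}
\label{extra}
\frac{s\{(\tM+J)\beta(s)-\nu(s)\}}{\epsilon M+i-1}\leq\frac{\tM+J}{rs(M+i-1)}\leq 1,
\end{equation}
record an extra input drawn from the distribution proportional to
$$(\tM\beta(s)-\nu(s))F+\beta(s)\sum_{j\leq J}\delta_{y_j}.$$
Nonnegativity and the inequalities in (\ref{extra}) follow from (\ref{rates}).  The output at this hit is still the value of the carrier cluster, which is unrelated to the extra input.

Let the history at time $s$ list the hits so far, giving for each its time, its cluster (numbered in order of appearance), the kind and value of that cluster, and the input recorded, if any.  Let $K(s)$ count the inputs, listed in time order as $Y_1,Y_2,\ldots$.  Adding the rates of discoveries and extra inputs, we find that inputs arrive with intensity kernel
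\begin{equation}
\label{kernel}
\beta(s)\Bigl(\tM F+\sum_{i\leq K(s-)}\delta_{Y_i}\Bigr).
\end{equation}
Let $H_k$ be the history at $T_k$ and $K_k=K(T_k)$.  Each hit records at most one input.  By (\ref{kernel}), given $H_k$, $T_{k+1}$ and $K_{k+1}=K_k+1$, the new input has distribution (\ref{rule}).  So we have a scheme.

(iv) {\it Two conditional expectations.}  Every piece is eventually discovered.  By (\ref{gamma}), given $\mathbf{X}$, the number of discoveries has mean $M/\gamma$ and the sum of their values has mean $Mm_n/\gamma$.  Let $J_\infty$ be the total number of extra inputs.  The $i$th carrier hit occurs no earlier than $T_i$.  Hence (\ref{extra}) shows that, given all clusters and hits, the mean of $\tM+J_\infty$ is at most $\tM R(\infty)$, where
$$R(s)=\prod_{i:\ T_i\leq s}\left(1+\frac{1}{rT_i(M+i-1)}\right).$$
In the filtration of the times $(T_i)$ alone, the $i$th hit occurs at rate $(M+i-1)/s$.  Thus $R(s)\exp\{-\int_1^s dv/(rv^2)\}$ is a nonnegative local martingale, and $ER(\infty)\leq e^{1/r}$.  Since $(T_i)$ is independent of $\mathbf{X}$,
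\begin{equation}
\label{count}
E[\tM+K(\infty)|\mathbf{X}]\leq\tM e^{1/r}+M/\gamma.
\end{equation}
The arrival and copying of inputs do not depend on any values, so the sum of all $|Y_i|$ has mean $EK(\infty)\int|y|\,F(dy)<\infty$.  Each extra input is a new draw from $F$ or a copy of one, independent of the cluster values, and so has conditional mean zero.  Therefore
\begin{equation}
\label{sum}
E\Bigl[\sum_{i\leq K(\infty)}Y_i\Bigm|\mathbf{X}\Bigr]=Mm_n/\gamma.
\end{equation}

(v) {\it Removing the denominator.}  Equation (\ref{sum}) concerns the numerator of $\tm_n$, whose denominator is random.  A change of measure removes it.  Let $\phi(s)=\exp\{-\int_1^s\beta\}$, so that $\phi(\infty)=1-q(1)>0$.  By (\ref{kernel}), and because $F$ has mean zero,
$$D(s)=\phi(s)\,\frac{\tM+K(s)}{\tM}\qquad\mbox{and}\qquad N(s)=\frac{\phi(s)}{\tM}\sum_{i\leq K(s)}Y_i$$
are local martingales.  By (iv) they are dominated by integrable variables, so they are uniformly integrable martingales.  Let $Q$ be the probability measure with density $D(\infty)$.  On $H_{k+1}$ its density is $D(T_{k+1})$, a function of $T_{k+1}$ and $K_{k+1}$ only.  The distribution of a new input given $H_k,T_{k+1},K_{k+1}$ is therefore unchanged, and the histories still form a scheme under $Q$.  Since $D(T_n)\tm_n=N(T_n)$, optional stopping and (\ref{sum}) give, for bounded measurable $g$,
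\begin{equation}
\label{tilt}
E_Q[g(\mathbf{X})\tm_n]=E[g(\mathbf{X})N(\infty)]=\frac{\phi(\infty)}{r\gamma}\,E[g(\mathbf{X})m_n].
\end{equation}

Under $Q$ the outputs need not be P\'olya$(MF)$.  However, by (\ref{count}) their density $\pi(\mathbf{X})=E[D(\infty)|\mathbf{X}]$ with respect to that law is at most
$$\pi^*\equiv\phi(\infty)\left(e^{1/r}+\frac{1}{r\gamma}\right).$$
In particular $\pi^*\geq 1$.  Define a final scheme by an initial coin toss, recorded in $H_0$.  With probability $1/\pi^*$ run the scheme under $Q$.  Otherwise use no inputs, and draw $\mathbf{X}$ with density $(\pi^*-\pi)/(\pi^*-1)$.  Now $\mathbf{X}$ is exactly P\'olya$(MF)$.  As $\tm_n=0$ in the second case, (\ref{tilt}) yields
$$E[\tm_n|\mathbf{X}]=\frac{\phi(\infty)}{\pi^*r\gamma}\,m_n=\frac{m_n}{1+r\gamma e^{1/r}}$$
for the final scheme.  Lemma~\ref{lem1} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
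All implied constants below are absolute.

(i) {\it Upper bounds.}  Let $(Y_1,X_1,\ldots,X_n)$ be P\'olya$(MF)$, with the single input $Y_1$ recorded at the first step.  This is a scheme with $\tm_n=Y_1/(\tM+1)$, and $E[Y_1|\mathbf{X}]=m_n$ by exchangeability.  So $\tM+1$ is sufficient.

For large $r$, Proposition~\ref{prop1} applies with $w=\log r+3\log\log r$ and gives, for every $M>0$,
\begin{equation}
\label{upper}
c(M,rM)\leq r\log r+O(r\log\log r).
\end{equation}
If $M+1\leq\log t$, the minimum in (\ref{global}) is $\tM+1$.  Otherwise $t\leq r\leq t(1+1/M)=t(1+O(1/\log t))$, and (\ref{upper}) gives the remaining upper bound in (\ref{global}).

(ii) {\it Lower bounds.}  Let $c$ be sufficient and $t$ large.  Since $(M+1)(1-t^{-1/M})\leq\log t+1$, we may assume $c\leq 2t\log t$.  Put $\rho=1/\log t\leq 1$, and apply (\ref{test}) with
$$\lambda=\frac{c}{\tM+1},\qquad k=\lceil M/\rho\rceil\leq\frac{M+1}{\rho},\qquad n=2k.$$
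The $j$th term on the right of (\ref{test}) is at most
$$\lambda E(\tilde{S}_j-1)_+\leq\lambda E\binom{\tilde{S}_j}{2}=\lambda\binom{j}{2}\frac{p(\tM p+1)}{\tM+1}.$$
As $\sum_{j<2k}\binom{j}{2}\leq 4k^3/3$, the right side divided by $kp$ has upper limit, as $p\to 0$, at most
$$\frac{4\lambda k^2}{3(\tM+1)}\leq\frac{4c}{3\rho^2t^2}.$$
For the left side, condition on $\Theta$ and use Jensen's inequality together with $k/(M+k)\geq 1/(1+\rho)$.  The density of $\Theta$ divided by $p$ tends to $Mx^{-1}(1-x)^{M-1}$.  By Fatou's lemma, the left side divided by $kp$ has lower limit at least
$$\int_0^1\left(\frac{x}{1+\rho}-\lambda\right)_+\frac{M(1-x)^{M-1}}{x}\,dx\geq\frac{\rho}{4}\bigl(1-(1+\rho)^2\lambda\bigr)_+^M,$$
where we have kept only $x\geq(1+\rho)^2\lambda$.  Combining the two estimates,
$$\bigl(1-(1+\rho)^2\lambda\bigr)_+^M\leq\frac{11(\log t)^4}{t}\equiv t^{-\zeta},$$
with $0<\zeta<1$ and $\zeta=1-O(\log\log t/\log t)$.  By concavity in $\zeta$,
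$$(1+\rho)^2\lambda\geq 1-t^{-\zeta/M}\geq\zeta\bigl(1-t^{-1/M}\bigr).$$
This is the lower bound in (\ref{global}).

Finally fix a large $r$, put $\tM=rM$ and let $M\to\infty$.  Then $t\to r$ and $(\tM+1)(1-t^{-1/M})\to r\log r$.  Hence $C(r)\geq r\log r-O(r\log\log r)$, which together with (\ref{upper}) proves the last assertion.
\end{proof}

{\bf Remark 2.}  Two questions remain.  When $M$ is of order $\log t$, we have determined $c(M,\tM)$ only up to the factor in Corollary~\ref{coro3}.  Also, our lower bounds concern the value $W$, and do not show that Corollary~\ref{coro2} is sharp for the break-even value.  For $A_2=(1,1)$ and nondegenerate $F$, the ratio of $\Lambda(MF;A_2)-\mu$ to $\Lambda(\tM F;A_2)-\mu$ is exactly $t$.  So, for large $t$, at most the logarithmic factor could be removed from that corollary.

\end{document}
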